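\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\tp}{\tilde p}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Recalibration to Many Totals:\\ An Optimal Error Bound for the Logit Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logit shift adjusts individual predictions until they agree with observed totals. With a binary outcome and one total, it is known to approximate the exact posterior probabilities to within the reciprocal of a variance. We extend this result to $K$ candidates, with no restriction on $K$ or on the number of voters and no lower bound on the scores. The error is at most $C\sqrt K R$, where $C$ is an absolute constant and $R$ is the largest effective resistance in the network defined by the covariance matrix of the totals. This order is optimal in both $K$ and $R$. On well-connected networks the factor $\sqrt K$ improves to a logarithm or a constant. We also identify the leading error term, and show that the Kullback--Leibler error summed over all voters never exceeds $K-1$. The results cover simultaneous recalibration to two crossing sets of totals.
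\end{abstract}

\section{Problem Description}

An analyst who recalibrates a voter file usually has more than one total to match. Suppose $N$ voters choose among $K\ge2$ candidates. A model gives voter $i$ a probability vector $p_i=(p_{i1},\dots,p_{iK})$, in which zeros are allowed, and the election reveals only the integer totals $D=(D_1,\dots,D_K)$. The logit shift replaces the scores by
\begin{equation}\label{eq:shift}
\tp_{ia}=\frac{p_{ia}e^{\beta_a}}{\sum_b p_{ib}e^{\beta_b}},
\qquad\text{with $\beta$ chosen so that}\quad \sum_i\tp_i=D .
\end{equation}
We assume that such a $\beta$ exists, as it does when all scores and totals are positive (Sinkhorn, 1967). We ask how close $\tp_i$ is to the posterior distribution $p_i^\star$ of the voter's choice given $D$.

For two candidates, with scalar scores $p_i$, Rosenman and Olivella (2021, Theorem 3) give the error as $O(1/\sum_jp_j(1-p_j))$; the journal version is Rosenman, McCartan and Olivella (2023). Survey statisticians know this case as rejective sampling. H\'ajek (1964) found the leading term of the error, and Boistard, Lopuha\"a and Ruiz-Gazen (2012, Eq.~2.10) sharpened the remainder:
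\begin{equation}\label{eq:hajek}
p_i^\star=\tp_i\Big\{1+\frac{(1-\tp_i)(\tp_i-\mu)}{\tilde\sigma^2}+O(\tilde\sigma^{-4})\Big\},
\end{equation}
where $\tilde\sigma^2=\sum_j\tp_j(1-\tp_j)$ and $\mu=\tilde\sigma^{-2}\sum_j\tp_j^2(1-\tp_j)$.

The results we know for a growing number of totals concern special structures. Barvinok (2010) compares a random binary matrix with given margins to its maximum entropy fit, through sums over large sets of entries. Duan, Lyu and Powell (2026) prove limit theorems for linear statistics of conditioned Poisson tables whose log-scores converge to a continuous function. Liebenau and Wormald (2020) obtain individual edge probabilities for nearly regular bipartite degree sequences. Closest to our setting, Isaev, Iyer and McKay (2020) count orientations of a $K$-vertex graph with given out-degrees. They assume strong expansion, degrees of order at least $K^{1/3+\varepsilon}$, and limited imbalance.

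This note gives a finite-sample bound for every voter in an arbitrary electorate. We first express the posterior through one positive semidefinite matrix per voter. We then show that these matrices nearly coincide, which yields the bound. Finally, we construct electorates that attain it and work out several examples.

\section{Recalibration to many totals as a posterior update}

Let $W_i\in\{1,\dots,K\}$ be independent with distributions $p_i$. With $e_a$ the $a$th unit vector, put $S=\sum_ie_{W_i}$ and $S_{-i}=S-e_{W_i}$. The posterior scores are
\[ p^\star_{ia}=\p(W_i=a\mid S=D). \]
A shift of the form in Eq.~\ref{eq:shift} multiplies the probabilities of all outcomes with $S=D$ by the same number, so it leaves the posterior unchanged. From now on, $\p$ refers to the scores $\tp_i$.

The covariance matrix of $S$ is $\Sigma=\sum_i\Sigma_i$, where $\Sigma_i=\diag(\tp_i)-\tp_i\tp_i^\top$. It is the Laplacian of a weighted network on the candidates:
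\[ \Sigma=\sum_{k<l}w_{kl}(e_k-e_l)(e_k-e_l)^\top,\qquad w_{kl}=\sum_i\tp_{ik}\tp_{il}. \]
Two candidates are strongly linked when many voters are undecided between them. We assume that the network is connected, since otherwise the problem splits into independent problems on its components.

Two features of the network will matter. The first is its largest effective resistance,
\[ R=\max_{a,b}R_{ab},\qquad R_{ab}=(e_a-e_b)^\top\Sigma^+(e_a-e_b), \]
where $\Sigma^+$ is the pseudoinverse. For the second, call a Laplacian $\Sigma'$ \emph{admissible} if its weights satisfy $w_{kl}/2\le w'_{kl}\le2w_{kl}$, and put
\[ \kappa=\max_{\Sigma'\text{ admissible}}\ \max_{a,b}\ \sum_{k<l}w'_{kl}|h_k-h_l|,\qquad h=(\Sigma')^+(e_a-e_b). \]
The sum is the mean number of links crossed by a unit electric current from $a$ to $b$, so $\kappa\ge1$. With two candidates, $R=1/\tilde\sigma^2$ and $\kappa=1$.

Throughout, $V$ is the space of vectors in $\mathbb R^K$ whose entries sum to zero. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, are absolute.

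\section{Logit shift approximates the posterior for any $K$}

\subsection{Preliminaries}

Put $y=D+e_1$ and $G_a=\p(S=y-e_a)$. We show below that every $G_a$ is positive. Define auxiliary scores $m_i$ and their covariance matrices by
\[ m_{ia}=\frac{\tp_{ia}G_a}{Z_i},\qquad Z_i=\sum_b\tp_{ib}G_b,\qquad M_i=\diag(m_i)-m_im_i^\top . \]
The leave-one-out ratios of Rosenman and Olivella are replaced by the symmetric matrices
\begin{equation}\label{eq:B}
B_i(a,b)=1-\frac{Z_i\,\p(S_{-i}=y-e_a-e_b)}{G_aG_b}.
\end{equation}

\begin{theorem}\label{thm:rep}
Every $G_a$ is positive. Each $B_i$ is positive semidefinite, $B_im_i=0$, and $p^\star_{ia}=m_{ia}\{1-B_i(1,a)\}$. Moreover,
\begin{equation}\label{eq:ident}
\sum_iM_iB_ie_1=\sum_i(m_i-\tp_i),\qquad
\sum_iM_iB_iu=u\quad(u\in V),\qquad
\sum_i\tr(M_iB_i)=K-1 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:rep}. \end{proof}

If the $B_i$ all agreed as quadratic forms on $V$, the second identity would make them the inverse of $\sum_iM_i$. Our key estimate says that they nearly agree.

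\begin{theorem}\label{thm:comp}
Let $\rho=\max_{i,a,b}(e_a-e_b)^\top B_i(e_a-e_b)$. If $\rho\le c$, then for all voters $i,j$ and all $u\in V$,
\[ |u^\top(B_i-B_j)u|\le C\rho\;u^\top B_iu . \]
\end{theorem}
\begin{proof} See Appendix~\ref{app:comp}. \end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every electorate, every voter $i$ and every candidate $a$,
\begin{equation}\label{eq:abs}
|p^\star_{ia}-\tp_{ia}|\le C\min(\sqrt K,\kappa)\,R .
\end{equation}
Further, let $(\chi,\omega)$ be either $(\sqrt K,K)$ or $(\kappa,\kappa^3)$. If $\chi R\le c$, then
\begin{equation}\label{eq:rel}
|p^\star_{ia}-\tp_{ia}|\le C\chi R\;\tp_{ia}(1-\tp_{ia}),
\end{equation}
and, with $\bar p=\sum_j\Sigma_j\Sigma^+\tp_j$,
\begin{equation}\label{eq:exp}
p^\star_{ia}=\tp_{ia}+\big[\Sigma_i\Sigma^+(\tp_i-\bar p)\big]_a+O\big(\omega R^2\,\tp_{ia}(1-\tp_{ia})\big).
\end{equation}
\end{theorem}
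\begin{proof} See Appendix~\ref{app:main}. \end{proof}

For $K=2$, Eq.~\ref{eq:exp} recovers the known Eq.~\ref{eq:hajek}. What is new is that one set of constants serves every number of candidates and every array of scores. The correction in Eq.~\ref{eq:exp} requires only one $K\times K$ pseudoinverse.

The binary case might suggest that $R$ alone controls the error. In fact the factor $\sqrt K$ is necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $t_0$ with the following property. For all integers $n\ge1$ and $t\ge t_0$, some electorate with $K=n(n+1)$ candidates satisfies
\[ \sqrt K R\le\frac{20}{t}\qquad\text{and}\qquad\max_{i,a}|p^\star_{ia}-\tp_{ia}|\ge\frac1{20t}. \]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

In these electorates the error is at least $\sqrt KR/400$. If $t$ is fixed and $n$ grows, then $R\to0$ while the error stays bounded away from zero.

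For well-connected networks, the bound can be stated through the variances of the totals, $d_a=\sum_i\tp_{ia}(1-\tp_{ia})$. Let $\Delta=\diag(d_a)$ and $d=\sum_ad_a$. Let $\lambda$ be the smallest positive eigenvalue of $\Delta^{-1/2}\Sigma\Delta^{-1/2}$, and let $\Gamma=\max_{a\ne b}w_{ab}d/(d_ad_b)$, which is at least 1.

\begin{theorem}\label{thm:gap}
We have $R\le2/(\lambda\min_ad_a)$ and $\kappa\le C(1+\log\Gamma)/\lambda$. Consequently,
\[ \max_{i,a}|p^\star_{ia}-\tp_{ia}|\le\frac{C(1+\log\Gamma)}{\lambda^2\min_ad_a}. \]
\end{theorem}
\begin{proof} See Appendix~\ref{app:gap}. \end{proof}

Even when $R$ is large, the total error does not grow with the number of voters.

\begin{theorem}\label{thm:kl}
For every electorate, $\sum_i\KL(p_i^\star\,\|\,\tp_i)\le K-1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:kl}. \end{proof}

\section{Examples}

\paragraph{Two candidates.} Write $\sigma^2=\sum_jp_j(1-p_j)$, and let $D$ be the first candidate's total. The shift moves all scores in one direction, so $|\tilde\sigma^2-\sigma^2|\le|D-\sum_jp_j|$. Theorem~\ref{thm:main} therefore gives the $O(\sigma^{-2})$ bound of Rosenman and Olivella (2021) whenever $|D-\sum_jp_j|\le\sigma^2/2$.

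Their bound needs some such condition. Take $D=1$, $p_1=1-1/N$, and $p_j=1/2$ for $j>1$. Then $\sigma^2\to\infty$, but $p_1^\star=1/2$. The shifted odds of voter 1 tend to the positive root of $x/(1+x)+x=1$, so $\tp_1\to(3-\sqrt5)/2\approx0.38$. This is why $R$ is computed from the shifted scores.

\medskip
The remaining examples use Theorem~\ref{thm:gap}. Multiplying the weights by factors in $[1/L,L]$ changes $d_a$, $\lambda$ and $\Gamma$ by factors of at most $L$, $L^2$ and $L^4$, so it suffices to examine a reference network.

\paragraph{Many candidates.} Suppose each $\tp_{ia}$ is within a factor $A$ of the vote share $D_a/N$. The reference weights $D_aD_b/N$ have $\lambda\ge1$, $\Gamma\le4$ and $d_a\ge\min_bD_b/2$. The error is $O_A(1/\min_aD_a)$, however large $K$ is.

\paragraph{Crossing totals.} Suppose two-party totals are reported both by precinct and by a second classification, such as voting method. Use the classes of both kinds as candidates. A Democratic vote counts for the voter's precinct, and a Republican vote counts for the voter's method. (This encoding is standard; see Isaev, Iyer and McKay, 2020.) Eq.~\ref{eq:shift} then adds a precinct effect and a method effect to each logit.

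Consider an $n_1\times n_2$ table with $t$ voters per cell and shifted scores in $[\varepsilon,1-\varepsilon]$. The reference network is complete bipartite, with $\lambda\ge1$ and $\Gamma=2$. The error is $O_\varepsilon(1/(t\min(n_1,n_2)))$, even for $t=1$ and for any ratio $n_1/n_2$.

\paragraph{Sparse networks.} Place one voter on each edge of an $r$-regular graph whose normalized spectral gap is at least $\varepsilon$. Each voter chooses an endpoint, with shifted scores in $[\varepsilon,1-\varepsilon]$. The reference network has $\Gamma=K/r$, and the error is $O_\varepsilon(r^{-1}\log(2K/r))$. Under these conditions the Bradley--Terry fit approximates every edge probability of a random orientation with given out-degrees as soon as $r/\log K\to\infty$.

\section{Discussion}

The reading of the logit shift as an approximate posterior update extends to any number of totals, once the reciprocal variance is replaced by a resistance. In terms of $K$ and $R$, the worst-case error has order $\min(1,\sqrt KR)$.

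There are several limits to these results. We have not computed the absolute constants. Optimality refers to the worst case, and a particular electorate may do much better. Since $R\ge1/\min_aD_a$, the individual bounds are uninformative when some total is very small, although Theorem~\ref{thm:kl} still applies. The encoding of crossing totals does not cover three or more classifications. Lastly, the benchmark is the posterior under the analyst's own model, so nothing here protects against poor initial scores.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barvinok, A. (2010). On the number of matrices and a random matrix with prescribed row and column sums and 0--1 entries. \emph{Adv. Math.} 224.

Bauschke, H., G\"uler, O., Lewis, A. and Sendov, H. (2001). Hyperbolic polynomials and convex analysis. \emph{Canad. J. Math.} 53.

Boistard, H., Lopuha\"a, H. and Ruiz-Gazen, A. (2012). Approximation of rejective sampling inclusion probabilities and application to high order correlations. arXiv:1207.5654.

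Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

G\"uler, O. (1997). Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.} 22.

Gurvits, L. (2008). Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. \emph{Electron. J. Combin.} 15.

H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35.

Isaev, M., Iyer, T. and McKay, B. (2020). Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. arXiv:1908.01309.

Lawler, G. and Narayanan, H. (2009). Mixing times and $\ell_p$ bounds for oblivious routing. \emph{Proc. ANALCO}.

Liebenau, A. and Wormald, N. (2020). Asymptotic enumeration of digraphs and bipartite graphs by degree sequence. arXiv:2006.15797.

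Rosenman, E., McCartan, C. and Olivella, S. (2023). Recalibration of predicted probabilities using the ``logit shift''. \emph{Political Analysis} 31.

Rosenman, E. and Olivella, S. (2021). Recalibration of predictive models as approximate probabilistic updates. arXiv:2112.06674.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly} 74.

Spitzer, F. (1976). \emph{Principles of Random Walk}, 2nd ed. Springer.
\par\endgroup

\appendix

\section{Properties of Stable Polynomials}

A polynomial is \emph{stable} if it does not vanish when all its arguments have positive imaginary part. We write $\partial_u$ for a directional derivative and $[z^x]$ for the coefficient of $\prod_az_a^{x_a}$. The next lemma is classical, and we prove it for completeness. The concavity in its proof appears in Bauschke et al.\ (2001). For the use of stability to study coefficients of products of linear forms, see Gurvits (2008).

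\begin{lemma}\label{lem:stable}
Let $J$ be a finite set, let $m_l\in\mathbb R^K_{\ge0}$ for $l\in J$, and let $y'\in\mathbb Z_{\ge0}^K$ have sum $|J|+n$. Put
\[ P(\xi)=[z^{y'}]\;(\xi^\top z)^n\prod_{l\in J}m_l^\top z . \]
Suppose $x,\zeta\in\mathbb R^K_{\ge0}$, $P(x)>0$ and $u\in\mathbb R^K$. Then $s\mapsto P(u+sx)$ has only real zeros, and $\partial_u^2\partial_\zeta\log P(x)\ge0$.
\end{lemma}

\begin{proof}
Let $Q$ be stable and let $\xi$ have positive imaginary parts. The zeros of $s\mapsto Q(\xi+s\zeta)$ lie in the open lower half-plane, so $\operatorname{Im}(\partial_\zeta Q/Q)(\xi)\le0$. By the open mapping theorem, $\partial_\zeta Q$ is stable or identically zero. Comparing coefficients shows that $P$ is a positive multiple of $(\prod_{l}\partial_{m_l})\xi^{y'}$. Hence $P$ is stable.

By continuity we may assume that $x$ has positive entries. Stability and complex conjugation then give the claim about zeros.

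Put $\phi=\partial_\zeta P/P$. We may assume $\phi\not\equiv0$, so that $\phi$ is positive on the open orthant. It is homogeneous of degree $-1$. If $u$ has positive entries, the real rational function $\psi(s)=\phi(x+su)$ has nonpositive imaginary part on the upper half-plane, has no pole in $[0,\infty)$, and vanishes at infinity. Thus $\psi(s)=\sum_kc_k/(s+s_k)$ with $c_k,s_k>0$. Cauchy--Schwarz gives $\psi(0)\psi''(0)\ge2\psi'(0)^2$, that is, $\partial_u^2(1/\phi)(x)\le0$.

The Hessian of $1/\phi$ at $x$ annihilates $x$, by homogeneity of degree one. Every real $u$ becomes positive after adding a multiple of $x$, so the last inequality holds for all $u$. Hence $1/\phi$ is positive and concave, and $\phi$ is convex.
\end{proof}

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}

Let $A$ be a nonempty proper set of candidates. By connectivity, some voter has positive scores both inside and outside $A$. The number of voters whose scores are confined to $A$ is therefore strictly less than $\sum_{b\in A}D_b$. Being an integer, it is at most $\sum_{b\in A}(y-e_a)_b$. Hall's theorem gives an outcome of positive probability with totals $y-e_a$, so $G_a>0$.

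Let $\p_m$ refer to the scores $m_i$, and put $g=\prod_bG_b^{y_b}/\prod_iZ_i$. From the definitions,
\[ \p_m(S=y-e_a)=g,\qquad \p_m(S_{-i}=y-e_a-e_b)=g\{1-B_i(a,b)\}. \]
Hence $\p_m(W_i=b\mid S=y-e_a)=m_{ib}\{1-B_i(a,b)\}$. The case $a=1$ is the formula for $p_i^\star$. Summing over $b$ gives $B_im_i=0$, so this conditional distribution is the vector $m_i-M_iB_ie_a$. Its sum over $i$ must be $y-e_a$, and therefore
\[ \sum_iM_iB_ie_a=\sum_im_i-y+e_a . \]
Taking $a=1$ gives the first identity in Eq.~\ref{eq:ident}, and taking linear combinations gives the second. The trace is $N-(N+1)+K=K-1$.

Finally, apply Lemma~\ref{lem:stable} to all voters but $i$, with $n=2$ and $y'=y$. Then $P(\xi)=g\{(\mathbf 1^\top\xi)^2-\xi^\top B_i\xi\}$. For $u\in V$, the polynomial $P(u+sm_i)=g(s^2-u^\top B_iu)$ has real zeros, so $u^\top B_iu\ge0$. Since $B_im_i=0$, the matrix is positive semidefinite. (This step is a form of Alexandrov's inequality for permanents.) \qed

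\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

Fix $i\ne j$, assume $\rho\le1/2$, and write $|u|=(u^\top B_iu)^{1/2}$. By convexity, $|\xi-\eta|\le\sqrt\rho$ for probability vectors $\xi,\eta$. In particular $|\xi|=|\xi-m_i|\le\sqrt\rho$. Define the symmetric trilinear form
\[ T(\xi,\eta,\zeta)=g^{-1}[z^y]\;(\xi^\top z)(\eta^\top z)(\zeta^\top z)\prod_{l\ne i,j}m_l^\top z . \]
By Appendix~\ref{app:rep},
\begin{equation}\label{eq:T}
\begin{aligned}
T(m_j,\xi,\eta)&=(\mathbf 1^\top\xi)(\mathbf 1^\top\eta)-\xi^\top B_i\eta,\\
T(m_i,\xi,\eta)&=(\mathbf 1^\top\xi)(\mathbf 1^\top\eta)-\xi^\top B_j\eta .
\end{aligned}
\end{equation}

\paragraph{A rough bound.} We begin with the self-concordance argument of G\"uler (1997). For $u\in V$, Lemma~\ref{lem:stable} with $n=3$ and $x=m_j$ shows that
\[ (1-|m_j|^2)s^3-3(m_j^\top B_iu)s^2-3|u|^2s+T(u,u,u) \]
has real zeros. Its leading coefficient lies in $[1/2,1]$, so the squares of the zeros sum to at most $(36\rho+12)|u|^2$. Taking their product gives $T(u,u,u)=O(|u|^3)$. By polarization and scaling, $T(u,v,v')=O(|u||v||v'|)$ on $V$.

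Now let $\xi,\eta,\zeta$ be probability vectors and let $u,v\in V$. Write $\xi=m_j+(\xi-m_j)$ and use Eq.~\ref{eq:T}. We obtain in turn
\begin{equation}\label{eq:rough}
T(u,v,\xi)=O(|u||v|),\qquad T(u,\eta,\xi)=O(\sqrt\rho\,|u|),\qquad T(\zeta,\eta,\xi)=1+O(\rho).
\end{equation}

\paragraph{The sharp bound.} The rough bound alone would give the theorem with $\sqrt\rho$ in place of $\rho$. To do better, we embed $T$ in polynomials of unbounded degree. Fix a candidate $a$, write $e=e_a$, and for $n\ge3$ put
\[ P_n(\xi)=g^{-1}[z^{y+(n-3)e}]\;(\xi^\top z)^n\prod_{l\ne i,j}m_l^\top z . \]
At $\xi=e$ we have
\begin{gather*}
P_n=T(e,e,e),\qquad \partial_uP_n=nT(u,e,e),\qquad \partial_u\partial_vP_n=n(n-1)T(u,v,e),\\
\partial_u\partial_v\partial_\zeta P_n=n(n-1)(n-2)T(u,v,\zeta),
\end{gather*}
for arbitrary directions. For small $\rho$, Eq.~\ref{eq:rough} gives $T(e,e,e)\ge1/2$. Lemma~\ref{lem:stable} then gives $\partial_u^2\partial_{m_i}\log P_n(e)\ge0$. Dividing by $n^3$ and letting $n\to\infty$, we find
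\begin{align*}
T(u,u,m_i)\ge{}&\frac{T(u,u,e)T(m_i,e,e)+2T(u,m_i,e)T(u,e,e)}{T(e,e,e)}\\
&-\frac{2T(u,e,e)^2\,T(m_i,e,e)}{T(e,e,e)^2}.
\end{align*}
For $u\in V$, Eq.~\ref{eq:rough} shows that the right side is $T(u,u,e_a)+O(\rho|u|^2)$. Average over $a$ with weights $m_{ja}$ and apply Eq.~\ref{eq:T}. The result is
\[ u^\top B_ju\le(1+C\rho)\,u^\top B_iu . \]
Exchanging $i$ and $j$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Eq.~\ref{eq:abs} is trivial if $\min(\sqrt K,\kappa)R>c$, and otherwise follows from Eq.~\ref{eq:rel}. So fix one choice of $(\chi,\omega)$ and assume $\chi R\le c$, with $c$ sufficiently small. We show that bounds on $G$ and the $B_i$ improve themselves, and then establish those bounds by continuity. Liebenau and Wormald (2020) also use self-improving relations between neighboring probabilities, with different identities.

\paragraph{Step 1: a norm.} For $u\in V$, put
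\[ \|u\|=(u^\top\Sigma^+u)^{1/2}\quad\text{if }\chi=\sqrt K,\qquad\qquad \|u\|=\tfrac12\sqrt R\,\|u\|_1\quad\text{if }\chi=\kappa . \]
Each $u\in V$ is a nonnegative combination of vectors $e_a-e_b$ with total weight $\|u\|_1/2$. In both cases, therefore,
\begin{equation}\label{eq:N1}
(u^\top\Sigma^+u)^{1/2}\le\|u\|\le\tfrac12\sqrt R\,\|u\|_1 .
\end{equation}
Let $\Sigma'$ be admissible and $h=(\Sigma')^+u$. Let $A_i$ be Laplacians with possibly signed weights, of absolute value at most $\tau\tp_{ik}\tp_{il}$. We claim that
\begin{equation}\label{eq:N2}
\sum_i\|A_ih\|\le\tau\sum_{k<l}w_{kl}|h_k-h_l|\,\|e_k-e_l\|\le2\tau\chi\|u\| .
\end{equation}
The first step is the triangle inequality. For $\chi=\kappa$, the second follows from $w_{kl}\le2w'_{kl}$, the decomposition of $u$ and the definition of $\kappa$. For $\chi=\sqrt K$, it follows from Cauchy--Schwarz, the bound $h^\top\Sigma h\le4\|u\|^2$, and Foster's identity $\sum_{k<l}w_{kl}R_{kl}=\tr(\Sigma\Sigma^+)=K-1$.

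Keep the norm and the numbers $R$ and $\chi$ fixed. Eqs.~\ref{eq:N1} and \ref{eq:N2} remain true for any electorate with weights $(1+s)w_{kl}$, $s\ge0$. Indeed, scaling the weights up decreases $\Sigma^+$ and leaves the currents unchanged.

\paragraph{Step 2: self-improvement.} For any such electorate, put $\theta_a=\log G_a$ and
\[ \delta=\max_{a,b}(\theta_a-\theta_b),\qquad \Lambda=\max_i\ \max_{u\in V,\ \|u\|=1}u^\top B_iu . \]
We show that
\begin{equation}\label{eq:boot}
\Lambda\le4\ \text{ and }\ \delta\le\tfrac13\qquad\text{imply}\qquad\Lambda\le3\ \text{ and }\ \delta\le\tfrac14 .
\end{equation}

Assume the left side. Shifting $\tp_i$ by $t\theta$, with $0\le t\le1$, changes each entry by a factor in $[e^{-\delta},e^\delta]$, and gives $m_i$ at $t=1$. Let $\Sigma(t)$ be the covariance matrix of the totals after this shift. Put $M=\Sigma(1)=\sum_iM_i$ and $\Sigma'=\int_0^1\Sigma(t)\,dt$. The weights of $M_i$, $M$ and $\Sigma'$ are within a factor $e^{2\delta}<2$ of those of $\Sigma_i$, $\Sigma$ and $\Sigma$, respectively. In particular, $M$ and $\Sigma'$ are admissible.

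By Eq.~\ref{eq:N1}, $\rho\le4R$. Theorem~\ref{thm:comp} and polarization give $|u^\top(B_i-B_j)v|\le CR\|u\|\|v\|$ on $V$. For $u,v\in V$ and $h=M^+u$, the second identity in Eq.~\ref{eq:ident} yields
\[ u^\top M^+v=\sum_i(M_ih)^\top B_iv=u^\top B_jv+\sum_i(M_ih)^\top(B_i-B_j)v . \]
Eq.~\ref{eq:N2} now gives, for every $j$,
\begin{equation}\label{eq:BM}
|u^\top(B_j-M^+)v|\le C\chi R\,\|u\|\|v\| .
\end{equation}
Since $u^\top M^+u\le2\|u\|^2$, we get $\Lambda\le2+C\chi R\le3$.

The derivative in $t$ of the expected totals is $\Sigma(t)\theta$. The first identity in Eq.~\ref{eq:ident} therefore reads
\begin{equation}\label{eq:theta}
\Sigma'\theta=\sum_iM_iB_i(e_1-m_i).
\end{equation}
Multiply by $h^\top$, where now $h=(\Sigma')^+u$. As $\Lambda\le4$ and $\|e_1-m_i\|\le\sqrt R$, we obtain
\begin{equation}\label{eq:dual}
|u^\top\theta|\le4\sqrt R\sum_i\|M_ih\|\le16\chi\sqrt R\,\|u\|\qquad(u\in V).
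\end{equation}
Hence $\delta\le16\chi R\le1/4$, which proves Eq.~\ref{eq:boot}.

\paragraph{Step 3: continuity.} Fix an integer $n$ and put $s_n=n/(2\max w_{kl})$. For $0\le s\le s_n$, let $t_{kl}\in[0,1/2]$ solve $2nt_{kl}(1-t_{kl})=sw_{kl}$. For each ordered pair $k\ne l$ with $w_{kl}>0$, add $n$ voters with scores $(1-t_{kl})e_k+t_{kl}e_l$.

The enlarged electorate has weights $(1+s)w_{kl}$. Its expected totals are integers that do not depend on $s$, and we take them as its observed totals. By Theorem~\ref{thm:rep} its $G_a$ are positive, so $\delta$ and $\Lambda$ are continuous in $s$.

At $s=s_n$, the added voters form $n$ independent copies of a block that does not depend on $n$. By connectivity, the differences between possible totals of one block generate the lattice $V\cap\mathbb Z^K$. Let $X_n$ be the centered total of $n$ blocks. The local limit theorem (Spitzer, 1976, \S7) states that $n^{(K-1)/2}\p(X_n=x)$ converges, for each fixed lattice point $x$, to a positive limit that does not depend on $x$.

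Each of $S$ and $S_{-i}$ is the total of $n-1$ blocks plus an independent bounded vector, whose distribution comes from a fixed finite list. So all the probabilities in Eq.~\ref{eq:B} are asymptotically equal, uniformly in $i$. Thus $\delta\to0$ and $\Lambda\to0$ at $s=s_n$ as $n\to\infty$. No rate of convergence is needed.

For large $n$, the set of $s\in[0,s_n]$ with $\Lambda\le4$ and $\delta\le1/3$ is therefore nonempty. It is closed by continuity and relatively open by Eq.~\ref{eq:boot}, so it contains $0$. At $s=0$ the added voters are deterministic, and $G$ and the original voters' $B_i$ take their original values. All estimates of Step 2 thus hold for the original electorate.

\paragraph{Step 4: the error bound.} By Theorem~\ref{thm:rep}, $p_i^\star$ is the shift of $\tp_i$ by $v_{ia}=\theta_a+\log\{1-B_i(1,a)\}$. Here
\[ |B_i(1,a)|=|(e_1-m_i)^\top B_i(e_a-m_i)|\le4R, \]
so $v_{ia}-v_{ib}=O(\chi R)$. It follows that
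\begin{equation}\label{eq:lin}
p^\star_{ia}-\tp_{ia}=\sum_{b\ne a}\tp_{ia}\tp_{ib}\frac{e^{v_{ia}}-e^{v_{ib}}}{\sum_k\tp_{ik}e^{v_{ik}}}
=\sum_{b\ne a}\tp_{ia}\tp_{ib}\big\{v_{ia}-v_{ib}+O(\chi^2R^2)\big\}.
\end{equation}
This proves Eq.~\ref{eq:rel}.

\paragraph{Step 5: the leading term.} We have $e^{-2\delta}\Sigma^+\preceq M^+\preceq e^{2\delta}\Sigma^+$ and $\|m_j-\tp_j\|=O(\delta\sqrt R)$. With Eq.~\ref{eq:BM}, these give
\begin{equation}\label{eq:BS}
x^\top B_j(e_1-m_j)=x^\top\Sigma^+(e_1-\tp_j)+O(\chi R^{3/2}\|x\|)\qquad(x\in V).
\end{equation}
Let $u=e_a-e_b$ and $h=\Sigma^+u$. Then
\[ |h^\top(\Sigma-\Sigma')\theta|\le C\delta\sum_{k<l}w_{kl}|h_k-h_l||\theta_k-\theta_l|=O(\omega R^2). \]
To see the last step when $\chi=\kappa$, bound the sum by $\kappa\delta$. When $\chi=\sqrt K$, bound it by $(R\,\theta^\top\Sigma\theta)^{1/2}$, and apply Eq.~\ref{eq:dual} to the vector $\Sigma\theta$ to get $(\theta^\top\Sigma\theta)^{1/2}\le16\sqrt{KR}$.

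Now multiply Eq.~\ref{eq:theta} by $h^\top$, replace each $M_j$ by $\Sigma_j$, and apply Eq.~\ref{eq:BS} with $x=\Sigma_jh$. By Eq.~\ref{eq:N2}, each of the last two operations costs $O(\chi^2R^2)$. Since $\chi^2\le\omega$,
\[ u^\top\theta=\sum_jh^\top\Sigma_j\Sigma^+(e_1-\tp_j)+O(\omega R^2)=u^\top\Sigma^+(e_1-\bar p)+O(\omega R^2). \]
Using Eq.~\ref{eq:BS} once more,
\[ v_{ia}-v_{ib}=u^\top\theta-u^\top B_i(e_1-m_i)+O(R^2)=u^\top\Sigma^+(\tp_i-\bar p)+O(\omega R^2). \]
Substituting in Eq.~\ref{eq:lin} proves Eq.~\ref{eq:exp}, because $(\Sigma_ix)_a=\sum_b\tp_{ia}\tp_{ib}(x_a-x_b)$ for every vector $x$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Arrange the candidates in layers $0,\dots,n$ of size $n$. For each pair $(k,l)$ with $l$ in the layer after that of $k$, take $3t$ voters with scores $\frac23e_k+\frac13e_l$. These voters form a network with Laplacian $\Sigma_0$, common weight $w=2t/3$ and resistances $R^0_{kl}$.

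Fix $a$ in layer $0$ and $b$ in layer $n$, and add two test voters with scores $\frac12(e_a+e_b)$. The expected totals are integers. We take them as $D$, so that $\tp=p$. With $u=e_a-e_b$, $h=\Sigma_0^+u$ and $r=u^\top h$, we have
\[ \Sigma=\Sigma_0+\tfrac12uu^\top,\qquad \Sigma^+=\Sigma_0^+-\frac{hh^\top}{2+r},\qquad\Sigma^+u=\frac{2h}{2+r}. \]

A unit flow spread evenly from one candidate to an adjacent layer has energy $1/(nw)$. An even unit flow between any two layers has energy at most $1/(nw)$. Any two candidates are joined by a sum of three such flows, so Thomson's principle gives $R\le\max R^0_{kl}\le9/(nw)$. Hence $\sqrt KR\le9\sqrt2/w\le20/t$.

For a test voter $i$, the correction to $\tp_{ia}$ in Eq.~\ref{eq:exp} is $\gamma/4$, where $\gamma=u^\top\Sigma^+(\tp_i-\bar p)$. Let $\nu$ be the vector with entries $\Sigma^+_{kk}/2$. Then
\[ \gamma=u^\top(\Sigma^+\tp_i-\nu)-\sum_j(\Sigma^+u)^\top\Sigma_j(\Sigma^+\tp_j-\nu), \]
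since the terms in $\nu$ cancel. A voter $j$ confined to $\{k,l\}$ satisfies $(e_k-e_l)^\top(\Sigma^+\tp_j-\nu)=(\tp_{jk}-\frac12)R_{kl}$, which vanishes for the test voters. Therefore
\[ \gamma=-\frac1{3(2+r)}\sum_{(k,l)}w(h_k-h_l)\Big\{R^0_{kl}-\frac{(h_k-h_l)^2}{2+r}\Big\}. \]

By symmetry, $R^0_{kl}$ takes one value on the $n^2$ links between two given consecutive layers. The net current $\sum w(h_k-h_l)$ over those links is 1. Foster's identity then gives
\[ \sum_{(k,l)}w(h_k-h_l)R^0_{kl}=\frac1{n^2}\sum_{(k,l)}R^0_{kl}=\frac{K-1}{n^2w}\ge\frac1w . \]
The maximum principle gives $|h_k-h_l|\le r$, so $\sum w|h_k-h_l|^3\le r^2\le81/w^2$. Thus $\gamma\le-1/(4t)+O(t^{-2})$.

For large $t$, Eq.~\ref{eq:exp} applies with $\omega=K$, and its remainder is $O(t^{-2})$. We conclude that $\tp_{ia}-p^\star_{ia}\ge1/(16t)-O(t^{-2})\ge1/(20t)$ for $t\ge t_0$. \qed

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

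We use a standard mixing argument for electric currents, as in Lawler and Narayanan (2009). Put $\mathcal L=\Delta^{-1/2}\Sigma\Delta^{-1/2}$ and $u=e_a-e_b$. The vector $h=\Delta^{-1/2}\mathcal L^+\Delta^{-1/2}u$ solves $\Sigma h=u$. Hence $R_{ab}=u^\top h\le(1/d_a+1/d_b)/\lambda$.

The matrices $Q=I-\Sigma\Delta^{-1}$ and $E_t=e^{-t(I-Q)}=\Delta^{1/2}e^{-t\mathcal L}\Delta^{-1/2}$ are column-stochastic, and
\[ \Delta h=\int_0^\infty E_tu\,dt=u+\int_0^\infty E_tQu\,dt . \]
We have $\|E_tQu\|_1\le2$. Also $d\sum_{k\ne a}(w_{ka}/d_a)^2/d_k\le\Gamma$, so Cauchy--Schwarz gives
\[ \|E_tQu\|_1\le\sqrt d\,e^{-\lambda t}\|\Delta^{-1/2}Qu\|_2\le2\sqrt\Gamma e^{-\lambda t}. \]
Integrating the smaller of the two bounds and using $\lambda\le2$, we find
\[ \sum_{k<l}w_{kl}|h_k-h_l|\le\|\Delta h\|_1\le2+\frac{2+\log\Gamma}\lambda\le\frac{6+\log\Gamma}{\lambda}. \]

The same argument applies to every admissible network. Such a network has $\Gamma'\le16\Gamma$. It also has $\lambda'\ge\lambda/4$, because $\lambda$ is the minimum over nonconstant $x$ of $x^\top\Sigma x/\min_s\sum_ad_a(x_a-s)^2$. This bounds $\kappa$, and Eq.~\ref{eq:abs} gives the last claim. \qed

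\section{Proof of Theorem \ref{thm:kl}}\label{app:kl}

On the support of $\tp_i$, we have $\log(\tp_{ia}/m_{ia})=\log Z_i-\log G_a$. The arrays $p^\star$ and $\tp$ have the same row and column sums, so
\[ \sum_i\KL(p_i^\star\|m_i)-\sum_i\KL(p_i^\star\|\tp_i)=\sum_i\KL(\tp_i\|m_i)\ge0 . \]
Next, bound each $\KL(p_i^\star\|m_i)$ by the chi-squared divergence. Since $B_i$ is positive semidefinite and $B_i(1,1)\le1$,
\[ \KL(p_i^\star\|m_i)\le\sum_am_{ia}B_i(1,a)^2\le\sum_am_{ia}B_i(a,a)=\tr(M_iB_i). \]
By Eq.~\ref{eq:ident}, these traces sum to $K-1$. \qed

\end{document}
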